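# Multi-snapshot Newtonized Orthogonal Matching Pursuit with Local Refinement Can Need Order $K^{4/3}/\log N$ Iterations for $K$ Sinusoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a superlinear lower bound on the number of iterations of multi-snapshot Newtonized orthogonal matching pursuit (MNOMP). Fix $0<\alpha<1$, let the number of sensors $N$ be large, and let $\log^3N\le K\le\sqrt N$. For any $K$ distinct frequencies in an arc of $\alpha K$ discrete Fourier transform (DFT) bins, we construct a noiseless mixture whose residual takes at least a constant times $K^{4/3}/((1+\Lambda)^{1/3}\log N)$ iterations to halve. Here $\Lambda$ measures how many bins cyclic refinement moves a frequency in one iteration, and the number of refinement rounds is at most polynomial in $N$. The quantity $\Lambda$ is zero without cyclic refinement, and bounded for a fixed number of Newton steps clipped to one bin. For unclipped steps the result is a tradeoff. It holds for every oversampling factor and number of snapshots. For comparison, with at least twofold oversampling and no noise, $O(K^2)$ iterations always halve the residual, and $O(K)$ suffice at any fixed separation above one bin.

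**Keywords:** Orthogonal matching pursuit, line spectrum, Newton refinement, lower bound, reflection coefficients

## I. Introduction

Greedy methods for line spectrum estimation add one sinusoid per iteration. The number of iterations therefore governs both their cost and the model order they report. Zhu, Han, Blum and Xu [1] introduced MNOMP as a multi-snapshot version of the algorithm in [2]. They proved that it stops within $N$ iterations, and that with enough oversampling its residual after $m$ iterations is $O(m^{-1/2})$ times the atomic norm of the data. They point out that these results need no frequency separation.

Their complexity estimate, however, assumes $K$ iterations for $K$ sinusoids, and their noiseless experiment shows the residual collapsing at iteration $K$. It is natural to ask whether the separation-free theory can be improved to give a small residual after $O(K)$ iterations. We show that it cannot, as long as cyclic refinement acts locally.

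### A. Related work

The rate in [1], [2] descends from the analysis of orthogonal matching pursuit (OMP) by DeVore and Temlyakov [3]. Under a restricted isometry condition, $O(K)$ iterations of OMP match the best $K$-term error up to a constant [4]. Oversampled Fourier dictionaries are too coherent for that theory; see [5] for recent work on them. Elvira et al. [6] study when OMP over a continuous dictionary succeeds in exactly $K$ steps. Han et al. [7] prove $K$-step recovery of well-separated sinusoids for a tapered variant with refinement. They also show that OMP without refinement can fail to recover the frequencies at a large dynamic range. We know of no earlier lower bound, superlinear in $K$, for reaching a constant relative error on a noiseless mixture of undamped sinusoids.

Our input uses a known phenomenon: $K$ sinusoids can concentrate on a fraction about $K^{-2}$ of the observation window [8], [9], [10]. Their spectrum then spreads over about $K^2$ bins, and Cai et al. [11] prove a matching bandwidth bound up to logarithms. This alone does not bound the iterations of OMP from below, because least squares on $K$ suitable atoms removes the whole signal. The difficulty is to show that the algorithm cannot assemble such atoms quickly.

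### B. Contributions

- We prove the lower bound stated in the abstract (Theorem 2). Only one snapshot is designed. The bound for fitting it survives arbitrary further snapshots of polynomially bounded total energy.
- We show that the reflection coefficient of index $n$ associated with any $m<n$ frequencies is at most $\sin(\pi m/2n)$ in modulus (Lemma 1). This leads to a potential that can be followed through detection, refinement and least squares.
- We give upper bounds for noiseless data and oversampling at least two (Theorem 3). For local refinement, one DFT bin is then the critical separation for halving the residual in $O(K)$ iterations.

*Outline:* Section II describes the model and the algorithm. Section III develops the tools. Section IV proves the iteration bounds, Section V treats the stopping criterion, and Section VI concludes.

*Notation:* Logarithms are natural. One bin is $2\pi/N$, and frequency distances wrap around. For polynomials, $\langle S,S'\rangle=\frac1{2\pi}\int_0^{2\pi}S(e^{\mathrm j\theta})\overline{S'(e^{\mathrm j\theta})}\,d\theta$, so $\|S\|$ is the Euclidean norm of the coefficients.

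## II. Problem Setup

The data are $\mathbf Y=\mathbf A\mathbf X+\mathbf Z\in\mathbb C^{N\times T}$, where $N\ge2$, $\mathbf Z$ is noise, and the $K$ columns of $\mathbf A$ are atoms
$$\mathbf a(\omega)=N^{-1/2}[1,e^{\mathrm j\omega},\dots,e^{\mathrm j(N-1)\omega}]^{\mathrm T}.$$
Put $G_{\mathbf Y}(\omega)=\|\mathbf Y^{\mathrm H}\mathbf a(\omega)\|^2$. Let $\mathbf Y_m$ be the residual after $m$ iterations, with $\mathbf Y_0=\mathbf Y$. Iteration $m$ of MNOMP has three stages.

1. *Identification and single refinement.* Maximize $G_{\mathbf Y_{m-1}}$ over a uniform grid of $\gamma N$ points, where $\gamma\ge1$ is an integer. Apply $R_s$ Newton steps, accepting only those that increase $G_{\mathbf Y_{m-1}}$. Add the resulting term to the fit.
2. *Cyclic refinement.* In each of $R_c$ rounds, visit every fitted term $\mathbf a(\omega_l)\mathbf x_l^{\mathrm T}$ once. A visit changes only that term and does not increase the residual norm.
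3. *Update.* Recompute all amplitudes by least squares.

As in [1], the frequencies entering the update are taken to be distinct. If refinement makes two coincide exactly, one copy is discarded.

We never use the form of the Newton step. From the first stage, the lower bound uses only that the new frequency $\hat\omega$ satisfies
$$G_{\mathbf Y_{m-1}}(\hat\omega)\ge\|\mathbf Y_{m-1}\|_{\mathrm F}^2/N,\tag{1}$$
which holds because the right side is the grid average. Exact maximization over the continuum is therefore covered too.

Consider the first $m$ iterations. Let $\lambda_l$ be the largest net displacement, in bins, of the $l$th detected frequency during any one cyclic refinement stage. The *mobility* of the run is
$$\Lambda_m=\frac1m\sum_{l=1}^m\lambda_l .$$
For the variants MNOMP- and MDOMP of [1], which have $R_c=0$, the mobility is zero. If a visit consists of $R_s$ steps clipped to one bin, then $\Lambda_m\le R_cR_s$.

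## III. Prediction Error

Let $W$ be a list of $m$ frequencies, with repetitions allowed, and let $W+\omega$ be the list with $\omega$ appended. Put $P(z)=\prod_{\omega\in W}(z-e^{\mathrm j\omega})$. Let $\mathcal I_n=\mathcal I_n(W)$ be the space of multiples of $P$ of degree less than $n$.

We identify $\mathbf v\in\mathbb C^N$ with $S(z)=\sum_k\bar v_kz^k$, so that $\mathbf v^{\mathrm H}\mathbf a(\omega)=S(e^{\mathrm j\omega})/\sqrt N$. For distinct frequencies, $\mathcal I_N$ is then the orthogonal complement of the span of their atoms. We denote this span by $\operatorname{span}W$, and its distance from $\mathbf a(\omega)$ by $d(\omega,W)$.

For $n>m$, let $E=E_n$ be the element of $\mathcal I_n$ of least norm with $E(0)=1$. Define
$$h_n(W)=\log\|E\|^2,\qquad E^\#(z)=z^n\overline{E(1/\bar z)},\qquad \rho_n=\frac{\langle E,E^\#\rangle}{\|E\|^2}.$$
Then $h_n\ge0$ and $\|E-1\|^2=e^{h_n}-1$. Deleting a frequency cannot increase $h_n$.

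By minimality and reflection, we have the orthogonal decompositions
$$\mathcal I_n=z\mathcal I_{n-1}\oplus\mathbb CE,\qquad z\mathcal I_n=z\mathcal I_{n-1}\oplus\mathbb CE^\#.\tag{2}$$
If $V=\sum_kV_kz^k\in\mathcal I_{n+1}$ is orthogonal to $z\mathcal I_{n-1}$, then
$$V=V_0E+V_nE^\#,\tag{3}$$
because the difference lies in $z\mathcal I_{n-1}$ and is orthogonal to it. In particular $E_{n+1}=E-\rho_nE^\#$, and
$$h_n-h_{n+1}=-\log(1-|\rho_n|^2).\tag{4}$$
This is the classical Szegő recursion for the weight $|P|^2$ [12], and $\rho_n$ is its reflection coefficient.

### A. Reflection coefficients

**Lemma 1.** *Let $n>m$, $|\beta|=1$, $V=E+\beta E^\#$ and $Q=V/P$. The $n-m$ zeros of $Q$ are simple, lie on the unit circle, and have angular separation at least $2\pi/n$. Moreover,*
$$|\rho_n|\le\sin\frac{\pi m}{2n}.$$

*Proof.* We construct a polynomial with positive real part that is divisible by $Q$. On the unit circle,
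$$\bar P=\overline{P(0)}z^{-m}P,\qquad \bar V=\bar\beta z^{-n}V,\qquad \bar Q=\bar\beta P(0)z^{m-n}Q.\tag{5}$$
So the coefficient of $z^{m+k}$ in $PV$ is $P(0)\langle V,z^kP\rangle$, which vanishes for $1\le k<n-m$. Hence
$$PV=p+z^nq,\qquad \deg p,\ \deg q\le m.$$
Since $z^{n-m}P-E^\#\in z\mathcal I_{n-1}$, the case $k=n-m$ gives
$$q(0)=P(0)\langle V,E^\#\rangle=P(0)(\rho_n+\beta)\|E\|^2.$$

Set $f=\bar\beta Qq$. Then $\deg f\le n$ and $f(0)=(1+\rho_n\bar\beta)\|E\|^2$. Comparing the powers $z^{-m},\dots,z^0$ in $\overline{PV}=\overline{\beta P(0)}z^{-m-n}PV$ gives $\bar q=\overline{\beta P(0)}z^{-m}p$. With (5), this yields $\bar f=\bar\beta z^{-n}Qp$ on the circle, and therefore
$$2\Re f=\bar\beta z^{-n}Q(p+z^nq)=\bar\beta z^{-n}V^2=|V|^2.$$
Thus $\Re f>0$ in the open disc, and $Q$ has no zero there. By (5), the zeros of $Q$ are symmetric under $\zeta\mapsto1/\bar\zeta$, so they all lie on the circle.

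Let $\varphi(\theta)\in[-\pi/2,\pi/2]$ be the argument of $f(e^{\mathrm j\theta})$. Away from the zeros of $f$,
$$\varphi'(\theta)=\sum_{f(\zeta)=0}\Re\frac{e^{\mathrm j\theta}}{e^{\mathrm j\theta}-\zeta}\le\frac n2,$$
because each term is at most $1/2$ when $|\zeta|\ge1$. At a zero of multiplicity $\mu$ on the circle, $\varphi$ jumps by $-\mu\pi$. Hence $\mu=1$, and the jump is from $\pi/2$ to $-\pi/2$.

On an arc between consecutive zeros, $\varphi$ must therefore rise from $-\pi/2$ to $\pi/2$. The length $\ell$ of the arc is at least $2\pi/n$, which proves the separation. At distance $s$ from the start of the arc,
$$\max\Big\{-\frac\pi2,\ \frac\pi2-\frac{n(\ell-s)}2\Big\}\le\varphi\le\min\Big\{\frac\pi2,\ -\frac\pi2+\frac{ns}2\Big\}.$$
So the integral of $\varphi$ over the arc has modulus at most $\frac\pi2(\ell-2\pi/n)$. There are at least $n-m$ arcs. The mean value property of the bounded harmonic function $\arg f$ now gives
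$$|\arg(1+\rho_n\bar\beta)|\le\frac14\Big(2\pi-\frac{2\pi(n-m)}n\Big)=\frac{\pi m}{2n}.$$
The maximum of the left side over $\beta$ is $\arcsin|\rho_n|$. ∎

For distinct frequencies, $h_n\to0$. Indeed, $e^{-h_n}$ is the squared distance from the first coordinate vector to the span of the length-$n$ atoms, which become orthonormal and have first entries $n^{-1/2}$. Also $-2\log\cos x\le(4x/\pi)^2\log2$ on $[0,\pi/4]$. Lemma 1 and (4) thus give, for distinct frequencies,
$$0\le h_n-h_{n+1}\le\frac{3m^2}{n^2},\qquad h_n\le\frac{6m^2}n\qquad(n\ge2m).\tag{6}$$
The second estimate is a discrete analogue of the known endpoint inequality [8, Theorem 2.3]. Our lower bound needs the first.

The next lemma describes the direction that one more frequency contributes.

**Lemma 2.** *Let $n>m$, and let $U\in\mathcal I_n(W)$ have unit norm and be orthogonal to $\mathcal I_n(W+\omega)$. Then*
$$(z-e^{\mathrm j\omega})U=c\,(E+\beta E^\#),\qquad|\beta|=1,\qquad|c|\ge\frac1{2n\|E\|}.$$

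*Proof.* Put $w=e^{\mathrm j\omega}$ and $V=(z-w)U$. For $S\in\mathcal I_{n-1}(W)$ we have $\langle V,zS\rangle=\langle U,(1-\bar wz)S\rangle=0$, so (3) applies.

The hypotheses determine $U$ up to a phase, and are preserved by $U\mapsto z^{n-1}\overline{U(1/\bar z)}$. Hence $|V_0|=|V_n|$, which gives the stated form. Finally, $|U_k|\le\sum_{i\le k}|V_i|\le\sqrt n\|V\|$ for $k<n$. Thus $1\le n\|V\|\le2n|c|\|E\|$. ∎

### B. A potential

For lists of at most $N/2$ frequencies, define
$$F(W)=\sum_{n=N+1}^{2N}h_n(W).$$
The empty list has potential zero.

**Lemma 3.**

*(a) If $W+\omega$ has distinct entries, then $F(W+\omega)-F(W)\le\log\big(2/d(\omega,W)^2\big)$.*

*(b) Moving one entry of any list by $\delta$ bins changes $F$ by at most $6\delta(1+\log N)$.*

*(c) If $W$ has at most $m\le N/2$ entries, all distinct, and $F(W)\le mJ$ with $J\ge1$, then $h_N(W)\le7m^{3/2}J^{1/2}/N$.*

*Proof.* Let $D_n(W)$ be the Gram determinant of the basis $P,zP,z^2P,\dots$ of $\mathcal I_n$. Since $|P(0)|=1$, we have $D_n/D_{n-1}=e^{h_n}$, and so $F=\log(D_{2N}/D_N)$. Define the smooth positive function
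$$\kappa_n(\omega)=\max\{|Q(e^{\mathrm j\omega})|^2:\ PQ\in\mathcal I_n(W),\ \|PQ\|=1\}.$$
With $w=e^{\mathrm j\omega}$, passing to the basis $P,(z-w)P,z(z-w)P,\dots$ preserves the determinant. The squared distance from its first element to the span of the others is $1/\kappa_n(\omega)$. Therefore $D_n(W+\omega)=\kappa_n(\omega)D_n(W)$, and
$$F(W+\omega)-F(W)=\log\kappa_{2N}(\omega)-\log\kappa_N(\omega).\tag{7}$$

(a) We have $|P(w)|^2\kappa_N(\omega)=Nd(\omega,W)^2$ and $|P(w)|^2\kappa_{2N}(\omega)\le2N$. Substitute these into (7).

(b) Let $Q$ attain $\kappa_n(\omega)$. Then $PQ$ is orthogonal to $\mathcal I_n(W+\omega)$. By Lemmas 1 and 2, the zeros $e^{\mathrm j\theta_k}$ of $Q$, together with $w$, are $2\pi/n$ separated. Since $\kappa_n(\theta)\ge|Q(e^{\mathrm j\theta})|^2$ with equality at $\theta=\omega$,
$$(\log\kappa_n)'(\omega)=\sum_k\cot\frac{\omega-\theta_k}2.$$
The positive terms sum to at most $\sum_{k\le n/2}n/(\pi k)$, and so do the moduli of the negative terms. For $n\in\{N,2N\}$, the derivative thus has modulus at most $\frac n\pi(1+\log N)$. Integrate the derivative of (7) over an arc of length $2\pi\delta/N$.

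(c) If $J>m$, use the second estimate in (6). Otherwise let $s=\lceil N\sqrt{J/m}\rceil$, so that $s\le N$ and $s\le2N\sqrt{J/m}$. By (6),
$$mJ\ge s\,h_{N+s}\ge s\,(h_N-3sm^2/N^2).$$
Hence $h_N\le mJ/s+3sm^2/N^2\le7m^{3/2}J^{1/2}/N$. ∎

### C. Damped sinusoids

For $L\ge1$ and $\xi=(1-1/L)e^{\mathrm j\omega_0}$, let
$$\mathbf b=\sqrt{1-|\xi|^2}\,[1,\xi,\dots,\xi^{N-1}]^{\mathrm T}.$$
Let $W$ consist of fewer than $N$ distinct frequencies, and let $k_n=\max\{|S(\xi)|^2:S\in\mathcal I_n,\ \|S\|\le1\}$. With $E=E_N$, the decompositions (2) give
$$k_N=|\xi|^2k_{N-1}+\frac{|E(\xi)|^2}{\|E\|^2},\qquad|\xi|^2k_N=|\xi|^2k_{N-1}+\frac{|E^\#(\xi)|^2}{\|E\|^2}.$$
Subtracting yields the Christoffel–Darboux identity
$$\operatorname{dist}(\mathbf b,\operatorname{span}W)^2=(1-|\xi|^2)k_N=\frac{|E(\xi)|^2-|E^\#(\xi)|^2}{\|E\|^2}.\tag{8}$$

While $h_N$ is small, $\mathbf b$ is poorly fitted, and any atom close to the span of the others must have a large amplitude.

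**Lemma 4.** *Suppose $N\ge14L$, $h_N(W)\le1/(70L)$, and the first column of $\mathbf Y$ is within $N^{-2}$ of $\mathbf b$. Then the least squares fit of $\mathbf Y$ on $W$ leaves a residual of norm at least $3/4$ in that column. Its amplitudes satisfy*
$$\|\mathbf x_l\|\,d(\omega_l,W\setminus\omega_l)\ge N^{-2}\qquad\text{for every }\omega_l\in W.$$

*Proof.* We have $\|E-1\|^2=e^{h_N}-1\le1/(64L)$, and $|S(\xi)|\le\sqrt L\|S\|$ for every polynomial $S$. Hence
$$|E(\xi)|\ge\tfrac78,\qquad|E^\#(\xi)|\le|\xi|^N+\tfrac18\le\tfrac14,\qquad\|E\|^2\le\tfrac{65}{64}.\tag{9}$$
By (8), the residual in the first column has norm at least $\sqrt{45/65}-N^{-2}>3/4$.

Let $\mathbf u$ be the normalized component of $\mathbf a(\omega_l)$ orthogonal to the other atoms, and let $U$ be its polynomial. Since $\mathbf u$ is also orthogonal to the residual,
$$\mathbf u^{\mathrm H}\mathbf Y=d(\omega_l,W\setminus\omega_l)\,\mathbf x_l^{\mathrm T}.$$
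Apply Lemma 2 to $W\setminus\omega_l$, for which (9) still holds. This gives
$$|\mathbf u^{\mathrm H}\mathbf b|\ge\frac{|U(\xi)|}{\sqrt L}\ge\frac1{\sqrt L}\cdot\frac1{2N\|E\|}\cdot\frac{5/8}{2}\ge\frac1{7N\sqrt L}\ge\frac2{N^2}.$$
So the first entry of $\mathbf u^{\mathrm H}\mathbf Y$ has modulus at least $N^{-2}$. ∎

In contrast, any sufficiently dense cluster fits $\mathbf b$ very well. The next lemma is a local form of the Erdős–Turán inequality [13], proved by the Fourier method used in [14].

**Lemma 5.** *For $0<\alpha<1$ there is $c_\alpha\in(0,1]$ with the following property. If $W$ consists of $K$ distinct frequencies within $\alpha K/2$ bins of $\omega_0$, and $1\le L\le N/(\pi K)$, then*
$$\operatorname{dist}(\mathbf b,\operatorname{span}W)\le2\sqrt N\exp(-c_\alpha LK^2/N).$$

*Proof.* Rotate so that $\omega_0=0$, and put $a=\pi K/N\le1/L$. By Lemma 1, $V=E\pm E^\#$ has $N$ zeros $e^{\mathrm j\theta_k}$ on the circle. At least $K$ of them have $|\theta_k|\le\alpha a$. The function $v=\log(2\sqrt N\|E\|/|V|)$ is nonnegative in the disc and is the Poisson integral of its boundary values.

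Fix a smooth function $g_0$ with values in $[0,1]$, equal to $1$ on $[-\alpha,\alpha]$ and supported in $|x|\le(1+\alpha)/2$. Extend $g(\theta)=g_0(\theta/a)$ periodically from $[-\pi,\pi]$, and let
$$\mathcal Dg(\theta)=\frac1{4\pi}\int_0^\pi\frac{2g(\theta)-g(\theta+t)-g(\theta-t)}{\sin^2(t/2)}\,dt.$$
The numerator is at most $\min\{2,\|g_0''\|_\infty t^2/a^2\}$. So $\mathcal Dg\le C/a$ everywhere, with $C$ depending only on $\alpha$. Also $\mathcal Dg\le0$ wherever $g=0$.

The operator $\mathcal D$ multiplies the $k$th Fourier coefficient by $|k|$. The function $-\log|1-e^{\mathrm j\theta}|$ has coefficients $1/(2|k|)$ for $k\ne0$. Consequently,
$$\frac{1-\alpha}2K\le\sum_kg(\theta_k)-\frac N{2\pi}\int_{-\pi}^{\pi}g=\frac1\pi\int_{-\pi}^{\pi}v(e^{\mathrm j\theta})\,\mathcal Dg(\theta)\,d\theta\le\frac C{\pi a}\int_{-a}^av(e^{\mathrm j\theta})\,d\theta.$$
The Poisson kernel at $\xi$ is at least $L/2$ on $[-a,a]$. Hence $v(\xi)\ge\frac L{4\pi}\int_{-a}^av\ge c_\alpha LK^2/N$. Averaging $V(\xi)$ over the two signs gives $|E(\xi)|\le2\sqrt N\|E\|e^{-c_\alpha LK^2/N}$. Now use (8). ∎

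## IV. Convergence

Throughout this section, $M=(1+R_c)(1+\|\mathbf Y\|_{\mathrm F})$.

### A. Lower bound for a damped sinusoid

A term with a very large amplitude can hardly move. By Lemmas 3 and 4, every other term is cheap to insert into the potential. We use these two facts to charge each frequency only once, however often it is refined.

**Theorem 1.** *Suppose the first column of $\mathbf Y$ is within $N^{-2}$ of $\mathbf b$. Run $m\ge1$ iterations of MNOMP, and put $J=(18+7\Lambda_m)\log N+2\log M$. If*
$$m^{3/2}J^{1/2}\le\frac N{500L},\tag{10}$$
*then the first column of $\mathbf Y_m$ has norm at least $3/4$.*

*Proof.* Condition (10) implies $N\ge500L$, $m\le N/2$ and $6(1+\log N)\le7\log N$. Let $W_t$ be the set of frequencies after iteration $t$. By Lemma 4, it suffices to prove
$$h_N(W_t)\le1/(70L),\qquad0\le t\le m.\tag{11}$$
This holds for $t=0$. Fix $t\ge1$ and assume it for all smaller indices.

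Call a term *heavy at iteration $s$* if it was detected earlier and its amplitude after iteration $s-1$ has norm greater than $N^3M$. Call all other terms *light*, including the newly detected one.

*Heavy terms barely move.* The residual norm never exceeds $\|\mathbf Y\|_{\mathrm F}$, so one visit changes a term by at most $2\|\mathbf Y\|_{\mathrm F}$. Suppose a cyclic stage takes $(\omega,\mathbf x)$ to $(\omega',\mathbf x')$, a displacement of $\delta$ bins. Then
$$\|\mathbf x\|\sqrt{1-|\mathbf a(\omega)^{\mathrm H}\mathbf a(\omega')|^2}\le\|\mathbf a(\omega)\mathbf x^{\mathrm T}-\mathbf a(\omega')\mathbf x'^{\mathrm T}\|_{\mathrm F}\le2M.$$
Keeping only adjacent indices in the following sum gives
$$1-|\mathbf a(\omega)^{\mathrm H}\mathbf a(\omega')|^2=\frac1{N^2}\sum_{k,k'}\Big(1-\cos\frac{2\pi\delta(k-k')}N\Big)\ge\frac{8\delta^2}{N^3}.$$
For a heavy term it follows that $\delta\le N^{-3/2}$.

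*Light terms are not too close to the span of the others.* Let $s\le t$. For an older term that is light at iteration $s$, Lemma 4 and the induction hypothesis give
$$d(\omega_l,W_{s-1}\setminus\omega_l)\ge N^{-5}/M.\tag{12}$$
The columns of $\mathbf Y_{s-1}\ne\mathbf 0$ are orthogonal to $\operatorname{span}W_{s-1}$. So the new frequency satisfies $G_{\mathbf Y_{s-1}}(\hat\omega)\le d(\hat\omega,W_{s-1})^2\|\mathbf Y_{s-1}\|_{\mathrm F}^2$. By (1),
$$d(\hat\omega,W_{s-1})\ge N^{-1/2}.\tag{13}$$

*Bounding the potential.* For each term $l$ present in $W_t$, let $s(l)$ be the last iteration $s\le t$ at which it is light. Let $W'_s$ list the positions, after iteration $s$, of those terms with $s(l)\le s$. Then $W'_0$ is empty, $W'_s\subseteq W_s$, and $W'_t=W_t$. We pass from $W'_{s-1}$ to $W'_s$ in three steps.

1. Insert the terms with $s(l)=s$ at their positions just before the cyclic stage of iteration $s$. If the new term is among them, insert it last. Distances only grow when atoms are removed from a span. Hence (12), (13) and Lemma 3(a) bound each increase of $F$ by $\log(2N^{10}M^2)\le11\log N+2\log M$.
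2. Move these terms to their positions after the stage. By Lemma 3(b), term $l$ increases $F$ by at most $7\lambda_l\log N$.
3. Move the terms with $s(l)<s$. They are heavy at iteration $s$, so each increases $F$ by at most $7N^{-3/2}\log N$.

Each term goes through the first two steps once, and through the third at most $m$ times. Therefore
$$F(W_t)\le m(11\log N+2\log M)+7\big(m\Lambda_m+m^2N^{-3/2}\big)\log N\le mJ.$$
Lemma 3(c) and (10) give $h_N(W_t)\le7/(500L)<1/(70L)$. This proves (11). ∎

### B. Lower bound for $K$ sinusoids

**Theorem 2.** *For each $0<\alpha<1$ there are $c>0$ and $N_0$ such that the following holds. Let $N\ge N_0$ and $\log^3N\le K\le\sqrt N$. Let $\mathbf A$ have any $K$ distinct frequencies in an arc of $\alpha K$ bins. Then there is $\mathbf x\in\mathbb C^K$, with $\|\mathbf A\mathbf x\|=1$, that has the following property.*

*For all $T,\gamma,R_s,R_c$ and every $\mathbf Y$ whose first column is within $N^{-3}$ of $\mathbf A\mathbf x$, the inequality $\|\mathbf Y_m\|_{\mathrm F}<3/4$ implies*
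$$m\ge\frac{c\,K^{4/3}}{(1+\Lambda_m)^{1/3}\log(NM)}.\tag{14}$$

*Proof.* Let $\omega_0$ be the centre of the arc, and take $L=4N\log N/(c_\alpha K^2)$. For large $N$, the range of $K$ gives $1\le L\le N/(\pi K)$. By Lemma 5, $\mathbf b$ is within $2N^{-7/2}$ of the range of $\mathbf A$. Also $1-\|\mathbf b\|^2=|\xi|^{2N}\le e^{-2\pi K}$.

Let $\mathbf A\mathbf x$ be the normalized projection of $\mathbf b$ onto that range. For large $N$ it is within $N^{-3}$ of $\mathbf b$, so Theorem 1 applies to $\mathbf Y$. If $\|\mathbf Y_m\|_{\mathrm F}<3/4$, then $m\ge1$ and (10) must fail. That is,
$$m^3J>\frac{c_\alpha^2K^4}{(2000\log N)^2}.$$
Since $J\le18(1+\Lambda_m)\log(NM)$, this gives (14). ∎

**Remark 1.** Let $\mathbf Y=\mathbf A\mathbf X$, where $\mathbf X$ has first column $\mathbf x$ and the other snapshots have total energy at most one. The matrix $\mathbf X$ may have full rank. Then $\|\mathbf Y\|_{\mathrm F}/2<3/4$, so (14) is necessary for halving the residual. This is the statement in the abstract. The frequencies may be equally spaced $0.99$ bins apart.

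**Remark 2.** Take $T=1$, $R_s=R_c=0$, $\gamma\ge2$, and $K=\lfloor\sqrt N\rfloor$ consecutive grid frequencies. The input is exactly $K$-sparse in the oversampled DFT dictionary, yet ordinary OMP needs at least a constant times $K^{4/3}/\log K$ iterations to halve its norm. So the $O(K)$-iteration guarantee of [4] does not extend to these dictionaries, even at twofold oversampling.

**Remark 3.** We have no a priori bound on $\Lambda_m$ for unclipped cyclic Newton steps. In that case (14) says that success in $O(K)$ iterations requires $1+\Lambda_m$ to be at least of order $K/\log^3(NM)$.

### C. Upper bounds

The following theorem places Theorem 2 in context. It combines the argument of [1, Theorem 3] with a grid estimate that does not depend on $T$.

**Theorem 3.** *Let $\mathbf Y=\mathbf A\mathbf X$ be a noiseless mixture of $K$ sinusoids, and let $\gamma\ge2$. For all $T,R_s,R_c$,*
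$$\|\mathbf Y_m\|_{\mathrm F}^2\le\frac{1200K^2}{m+1}\|\mathbf Y\|_{\mathrm F}^2.$$
*If the frequencies are at least $\alpha>1$ bins apart, $1200K^2$ can be replaced by $3\alpha K/(\alpha-1)$.*

*Proof.* The cost $G=G_{\mathbf Y_{m-1}}$ is a nonnegative trigonometric polynomial of degree less than $N$. Let $G^*$ be its maximum. Bernstein's inequality applied to $G-G^*/2$ gives $|G''|\le N^2G^*/2$. Some grid point is within $\pi/(2N)$ of a maximizer, so the grid maximum is at least $(1-\pi^2/16)G^*\ge G^*/3$.

Recall that $\|\mathbf Y\|_{\mathcal A}$ is the infimum of $\sum_k\|\mathbf x_k\|$ over all representations $\mathbf Y=\sum_k\mathbf a(\omega_k)\mathbf x_k^{\mathrm T}$. Put $e_m=\|\mathbf Y_m\|_{\mathrm F}^2$ and $B=3\|\mathbf Y\|_{\mathcal A}^2\ge e_0$. Then
$$e_{m-1}=\operatorname{tr}(\mathbf Y_{m-1}^{\mathrm H}\mathbf Y)\le\|\mathbf Y\|_{\mathcal A}\sqrt{G^*},\qquad e_m\le e_{m-1}-G^*/3\le e_{m-1}(1-e_{m-1}/B).$$
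While $e_m>0$, this gives $1/e_m\ge1/e_{m-1}+1/B$. Hence $e_m\le B/(m+1)$.

The Appendix proves $\|\mathbf Y\|_{\mathcal A}\le20K\|\mathbf Y\|_{\mathrm F}$, which gives the first claim. At separation $\alpha>1$, the Montgomery–Vaughan inequality [15] gives $\|\mathbf A\mathbf v\|^2\ge(1-1/\alpha)\|\mathbf v\|^2$ for all $\mathbf v$. Thus $\|\mathbf Y\|_{\mathcal A}^2\le K\|\mathbf X\|_{\mathrm F}^2\le\frac{\alpha K}{\alpha-1}\|\mathbf Y\|_{\mathrm F}^2$. ∎

## V. Stopping Criterion

The rule in [1] stops when $G_{\mathbf Y_m}\le\tau$ at all $N$ DFT frequencies. For fixed $N$, $T$ and nominal overestimation probability, $\tau$ is proportional to the noise variance $\sigma^2$.

**Corollary 1.** *Take $\mathbf A$ and $\mathbf x$ from Theorem 2, and any fixed $\mathbf X$ with first column $\mathbf x$. Let $\mathbf Z$ have independent $\mathcal{CN}(0,\sigma^2)$ entries. With probability tending to one as $\sigma\to0$, the iteration at which MNOMP stops on $\mathbf A\mathbf X+\mathbf Z$ satisfies (14).*

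*Proof.* At that iteration, Parseval's identity gives $\|\mathbf Y_m\|_{\mathrm F}^2\le N\tau$, which is less than $9/16$ for small $\sigma$. The first column of $\mathbf Z$ has norm at most $N^{-3}$ with probability tending to one. Apply Theorem 2. ∎

In particular, take $K=\lfloor\sqrt N\rfloor$, bounded mobility, and $M$ polynomial in $N$. On these inputs, for large $N$ and small noise, the rule lets the algorithm run far beyond $K$ iterations.

## VI. Conclusion

With local cyclic refinement, the separation-free theory of MNOMP cannot be improved to a nearly linear iteration count. For $\gamma\ge2$, bounded $R_c$ and mobility, and $N\ge K^2$ polynomial in $K$, the worst-case number of iterations needed to halve a noiseless residual lies between the orders $K^{4/3}/\log K$ and $K^2$. The lower bound is asymptotic and uses cancellation between sinusoids, so it makes no claim about typical amplitudes or small arrays. The exact exponent remains open, as does the behaviour of unclipped cyclic Newton steps.

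## VII. Appendix: Atomic Norm Bound

We prove $\|\mathbf Y\|_{\mathcal A}\le20K\|\mathbf Y\|_{\mathrm F}$ for $\mathbf Y=\mathbf A\mathbf X$. The closest earlier estimate is the bandwidth bound of [11]. If $N\le36K^2$, expansion in the DFT basis gives $\|\mathbf Y\|_{\mathcal A}\le\sqrt N\|\mathbf Y\|_{\mathrm F}\le6K\|\mathbf Y\|_{\mathrm F}$.

Otherwise let $n=\lceil N/3\rceil$, and let $E_n=\sum_ir_iz^i$ be the least-norm polynomial for the true frequencies. By (6), $h_n\le18K^2/N<1/2$, so $\|E_n-1\|\le5K/\sqrt N$.

For a finitely supported sequence $\mathbf s$ of rows, put $\|\mathbf s\|_*=\frac1{2\pi}\int_0^{2\pi}\|\sum_k\mathbf s_ke^{-\mathrm jk\omega}\|\,d\omega$. If $\mathbf s$ agrees with the rows of $\mathbf Y$ for $0\le k<N$, Fourier inversion gives $\|\mathbf Y\|_{\mathcal A}\le\sqrt N\|\mathbf s\|_*$.

Extend the rows $\mathbf y_k$ of $\mathbf Y$ by zero, and set
$$\mathbf s_k^+=-\sum_{i\ge1}r_i\mathbf y_{k+i},\qquad\mathbf s_k^-=-\sum_{i\ge1}\bar r_i\mathbf y_{k-i}.$$
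Since $E_n$ vanishes at the true frequencies, $\mathbf s_k^+=\mathbf y_k$ for $0\le k\le N-n$, and $\mathbf s_k^-=\mathbf y_k$ for $n-1\le k<N$. By Cauchy–Schwarz and Parseval, $\|\mathbf s^\pm\|_*\le\|E_n-1\|\|\mathbf Y\|_{\mathrm F}$.

Let $\chi=n^{-1}1_{[1-n,n-1]}*1_{[0,n-1]}$. Then $\|\chi\|_*\le\sqrt2$, $\chi=1$ on $[0,n-1]$, and $\chi$ vanishes beyond $2n-2\le N-n$. So $\mathbf s=\chi\mathbf s^++(1-\chi)\mathbf s^-$ agrees with $\mathbf Y$. The norm $\|\cdot\|_*$ is submultiplicative under pointwise products, and therefore
$$\|\mathbf Y\|_{\mathcal A}\le(1+2\sqrt2)\,5K\|\mathbf Y\|_{\mathrm F}\le20K\|\mathbf Y\|_{\mathrm F}.$$
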